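# Irregular snapshot times break the first-order barrier for interpolating smooth flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimarginal flow matching methods are judged by their predictions of held-out marginals, and are designed on the premise that smooth dynamics make such predictions more accurate. We show that, in the worst case, this premise depends on when the snapshots are taken. Let an arbitrary initial law with finite $p$-th moment be transported by an unknown velocity field with bounded space-time derivatives up to order $s-1$, where $s\ge2$. Suppose it is observed at $K$ times, to accuracy $\eta$ in the Wasserstein distance $W_p$. In every dimension $d\ge2$, equally spaced times give minimax interpolation error of order $\eta+1/K$, however large $s$ is. Randomly delaying each snapshot by up to a fraction $\gamma\le1/2$ of the spacing changes the minimax error to
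$$\eta+\min\{1/K,\ (\eta+K^{-s})/\gamma\},$$
with high probability and up to logarithmic factors. An explicit schedule of at most $3K$ times achieves $O(K^{-s}+\eta\log\log K)$, which is optimal among all schedules up to the double logarithm. The constants do not depend on the dimension, and no density is assumed. For $s\ge3$, $p=1$ and $\eta\le1/K$, a convex, simulation-free objective on paired snapshots achieves $O(K^{-s}+\eta^{1/3}K^{-2/3})$.

## 1. Introduction

Many evolving populations, from differentiating cells to tracers in an ocean current, can only be measured through unpaired snapshots. A central task is to predict the population at times that were not measured. Recent methods replace piecewise optimal transport (OT) by smoother dynamics, using splines (Rohbeck et al., 2025), momentum (Theodoropoulos et al., 2025), or the soft OT potentials of OTP-FM (Kansal et al., 2026).

Kansal et al. bound the distance between their flow and the data at the *observed* times. Their benchmarks measure the error at *held-out* times, and they point out that a good fit does not by itself guarantee meaningful interpolation. This leaves a basic question open. If two smooth flows nearly agree at $K$ times, how far apart can their marginals be in between?

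For a single particle with a $C^s$ trajectory, the answer is of order $K^{-s}$. For a population, the vortex benchmark of Kansal et al. suggests an obstruction: a rotating pattern can look identical in every snapshot, like a wagon wheel on film. We show that this effect destroys all benefit of smoothness on a regular grid. Our main result is the converse. On suitable irregular schedules, no pair of smooth flows, in any dimension and from any initial law, is substantially harder to distinguish than two planar wheels.

Our contributions are:

- **A first-order barrier.** For $d\ge2$ and equally spaced times, returning the nearest snapshot is minimax optimal up to a constant (Theorem 3.1).
- **A sampling law for jittered schedules.** We determine the minimax error, up to logarithms, jointly in the number of snapshots, their accuracy and the amount of jitter (Theorems 3.1 and 3.2).
- **An explicit near-optimal schedule.** With exact snapshots, it interpolates an arbitrary unlabeled population at the rate $K^{-s}$ of a single tracked particle. It amplifies observation error by only $O(\log\log K)$ (Theorem 3.3).
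- **Held-out guarantees for two objectives.** These are the marginal OTP action restricted to smooth fields, and a convex simulation-free objective (Section 4).

## 2. Background and preliminaries

### 2.1. Smooth flows

Fix an integer $s\ge2$, a bound $B>0$ and $p\in[1,\infty]$. Let $\mathcal U$ be the set of fields $u\in C^{s-1}(\mathbb R\times\mathbb R^d;\mathbb R^d)$ whose space-time derivatives of orders $0,\dots,s-1$ have operator norm at most $B$. Write $\Phi^u_{t,t'}$ for the flow map from time $t$ to time $t'$. Our model class is
$$\mathcal F=\big\{(\rho_t):\ \rho_t=(\Phi^u_{0,t})_\#\rho_0,\ \ u\in\mathcal U,\ \ \rho_0\in\mathcal P_p(\mathbb R^d)\big\}.$$
Here $\mathcal P_p$ denotes laws with finite $p$-th moment, or with bounded support if $p=\infty$. The initial law may be atomic or concentrated on a manifold. The field need not be autonomous or a gradient.

Throughout, $c$ and $C$ are positive constants that depend **only on $s$ and $B$** and may change between occurrences. We take $K\ge3$ and set $h=1/K$.

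### 2.2. Snapshots and held-out error

A *schedule* is a finite set $T=\{t_k\}\subset[0,1]$. An estimator receives measures $\mu_k$ with $W_p(\mu_k,\rho_{t_k})\le\eta$ and returns a curve $\hat\rho$. The minimax error is
$$\mathcal R(T,\eta)=\inf_{\hat\rho}\ \sup_{\rho\in\mathcal F}\ \sup_{(\mu_k)}\ \sup_{t\in[0,1]}W_p(\hat\rho_t,\rho_t).$$
The tolerance $\eta$ covers any observation error, including finite sampling.

For $\gamma\in[0,1/2]$, we call $T=\{t_0,\dots,t_{K-1}\}$ a *$\gamma$-grid* if $kh\le t_k\le(k+\gamma)h$ for all $k$. Equally spaced times correspond to $\gamma=0$. On any $\gamma$-grid, returning the nearest snapshot gives
$$\mathcal R(T,\eta)\le\eta+B/K.\tag{1}$$

## 3. The snapshot scheduling problem

### 3.1. The first-order barrier

**Theorem 3.1 (Lower bounds).** *Let $d\ge2$ and $\eta\ge0$. Every schedule of $K$ times satisfies $\mathcal R(T,\eta)\ge c(\eta+K^{-s})$. Every $\gamma$-grid satisfies*
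$$\mathcal R(T,\eta)\ge c\left(\eta+\min\Big\{\frac1K,\ \frac{\eta+K^{-s}}{\gamma}\Big\}\right),\tag{2}$$
*where the minimum is $1/K$ if $\gamma=0$.*

By (1), equally spaced times therefore give $\mathcal R\asymp\eta+1/K$. The example behind the $1/K$ term is a rigid rotation at constant speed.

### 3.2. Random jitter

**Theorem 3.2 (Stability on jittered grids).** *Let $0<\gamma\le1/2$ and $t_k=(k+\gamma\xi_k)/K$, where $\xi_0,\dots,\xi_{K-1}$ are independent and uniform on $[0,1]$. With probability at least $1-K^{-10}$, the following holds simultaneously for all $d$ and $p$, all $\rho,\sigma\in\mathcal F$ and all $t\in[0,1]$:*
$$W_p(\rho_t,\sigma_t)\le\frac{C(\log K)^C}{\gamma}\Big(K^{-s}+\max_{k:\ |t_k-t|\le C\log K/K}W_p(\rho_{t_k},\sigma_{t_k})\Big).\tag{3}$$
*On this event, the lower bound (2) is attained up to a factor $C(\log K)^C$.*

The last assertion follows from (1) and (3): return either the nearest snapshot or any $\sigma\in\mathcal F$ that is within $\eta$ of the data.

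Take $\gamma=1/2$ and ignore logarithms. Then $K\approx\eta^{-1/s}$ snapshots make every held-out marginal as accurate as the observed ones. A regular grid needs $K\gtrsim\eta^{-1}$.

### 3.3. An explicit schedule

Most of the logarithmic loss can be removed by following some grid points with short bursts of snapshots. For $i\ge1$, put
$$b_i=\Big\lceil\big(1+\tfrac1{6s}\big)^i\Big\rceil,\qquad \varepsilon_i=2^{-(b_1+\dots+b_i)},\qquad q_i=i^2\,2^{b_i}.$$
Let $I$ be the first index with $\varepsilon_I\le K^{-2s}$, and define
$$T_K^\star=\{kh:0\le k<K\}\ \cup\ \{(k+j\varepsilon_i)h:\ 1\le i\le I,\ \ 0<k<K,\ \ q_i\mid k,\ \ 1\le j<2^{b_i}\}.$$
This schedule has at most $K+K\sum_i i^{-2}<3K$ points. It does not depend on $\eta$, $d$, $p$ or $B$.

**Theorem 3.3 (Near-optimal schedule).** *For all $\rho,\sigma\in\mathcal F$,*
$$\sup_{t\in[0,1]}W_p(\rho_t,\sigma_t)\le C\Big(K^{-s}+\log\log K\cdot\max_{t\in T_K^\star}W_p(\rho_t,\sigma_t)\Big).$$
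*Hence $\mathcal R(T^\star_K,\eta)\le C(K^{-s}+\eta\log\log K)$.*

For $d\ge2$, Theorem 3.1 shows that this is optimal up to a constant when $\eta\le K^{-s}/\log\log K$, and up to $O(\log\log K)$ for every $\eta$.

### 3.4. Why irregular times suffice

Suppose $\rho$ and $\sigma$ agree at the snapshots. We may transport the population along either velocity field, forward or backward in time, and switch fields at any snapshot. Every such round trip preserves the starting marginal.

To compare $\rho_t$ with $\sigma_t$, we need a round trip that switches at the unobserved time $t$. We approximate it by round trips that switch only at snapshots. Up to errors of order $h^s$, this is a problem in a nilpotent group that does not depend on the fields, the initial law or the dimension. Commutators reduce it further, to approximating points of $\mathbb R^{s-1}$ by short *integer* combinations of the vectors $(a,a^2,\dots,a^{s-1})$, where $a$ ranges over rescaled snapshot times.

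On a regular grid these combinations lie in a lattice. On our schedules they are very dense. All proofs for this section are in Appendix A.

## 4. Estimation algorithms

### 4.1. OT potentials with smooth velocities

Take $p=2$ and consider the marginal action of Kansal et al. with Dirac temporal kernels, treating every snapshot as a soft constraint:
$$\mathcal J(\sigma,v)=\int_0^1\!\!\int\tfrac12|v|^2\,d\sigma_t\,dt+w\sum_kW_2^2(\sigma_{t_k},\mu_k),\qquad w>0.$$
We minimize over $v\in\mathcal U$ and curves $\sigma$ transported by $v$.

**Corollary 4.1 (Held-out bound).** *Let $\rho\in\mathcal F$ and $\bar\eta^2=K^{-1}\sum_kW_2^2(\mu_k,\rho_{t_k})$. On the event of Theorem 3.2, every admissible pair with $\mathcal J(\sigma,v)\le\inf\mathcal J+1$ satisfies*
$$\int_0^1W_2^2(\sigma_t,\rho_t)\,dt\le\frac{C(\log K)^C}{\gamma^2}\Big(\bar\eta^2+\frac1{wK}+K^{-2s}\Big).$$

*Proof.* Comparison with the true flow gives $\mathcal J(\sigma,v)\le B^2/2+1+wK\bar\eta^2$. Thus
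$$K^{-1}\sum_kW_2^2(\sigma_{t_k},\rho_{t_k})\le4\bar\eta^2+C/(wK).$$
Square (3) and integrate. Each snapshot enters the maximum for a set of times of length at most $C\log K/K$. ∎

If each $\mu_k$ is the empirical measure of $n$ independent samples, then $\mathbb E\bar\eta^2$ is at most $e^{2B}$ times the mean squared $W_2$ error of $n$ samples from $\rho_0$. This holds because the flow maps are $e^B$-Lipschitz.

### 4.2. A convex simulation-free objective

Evaluating $\mathcal J$ requires simulating the flow. Paired snapshots avoid this, at the price of a weaker dependence on $\eta$. Let $p=1$ and $\eta\le h$, and put
$$\lambda=\max\{h^s,(\eta h^2)^{1/3}\},\qquad\varepsilon=\lambda^2/(2h).$$
For $0\le k<K$, observe $\mu_k$ at time $kh$ and $\mu_k'$ at time $kh+\varepsilon$, both to accuracy $\eta$. Let $\mathcal T$ be the set of bounded $C^1$ functions with $|\nabla f|\le1$ and $\operatorname{Lip}(\nabla f)\le1/\lambda$. Define
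$$\mathcal L(v)=\max_k\sup_{f\in\mathcal T}\left|\frac1\varepsilon\int f\,d(\mu_k'-\mu_k)-\int\nabla f\cdot v(kh,\cdot)\,d\mu_k\right|.$$
This is a convex function on the convex set $\mathcal U$. It involves no flow map and no coupling.

**Theorem 4.2 (Simulation-free recovery).** *Let $s\ge3$, $K\ge s$ and $\rho\in\mathcal F$. Suppose $v\in\mathcal U$ satisfies $\mathcal L(v)\le\inf_{\mathcal U}\mathcal L+\lambda/h$. Then for every $k$ and every $t\in[kh,(k+1)h]$,*
$$W_1\big((\Phi^v_{kh,t})_\#\mu_k,\ \rho_t\big)\le C\big(K^{-s}+\eta^{1/3}K^{-2/3}\big).$$

The proof is in Appendix A.6.

## 5. Related work

Wasserstein splines were introduced by Chen et al. (2018) and Benamou et al. (2019); Banerjee et al. (2026) give a recent neural version. The closest interpolation guarantee is due to Chewi et al. (2021). They prove an $O(K^{-2})$ bound for nondegenerate Gaussian curves, and raise the questions of higher orders, noisy observations and general measures. We address all three under a different hypothesis, smoothness of some transporting field, and with different estimators. Fitting smooth flows to measures goes back at least to Glaunès et al. (2004).

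Lavenant et al. (2024) prove consistency for diffusions with gradient drift, and Yao et al. (2025) obtain rates for evolving densities. Yi et al. (2026) find minimax rates for the tangent velocity on a regular grid. They assume gradient fields, densities bounded above and below, and temporal smoothness of the density derivative in $\dot H^{-1}$. We make none of these assumptions, and show that the schedule then determines the rate. The known ambiguity of rotational velocities given *all* marginals (Weinreb et al., 2018) is a separate issue, since our target is the marginals themselves.

Irregular sampling is a classical remedy for aliasing of signals (Shapiro and Silverman, 1960; López and Yılmaz, 2022). Staggered pulses likewise resolve velocity ambiguities in radar (Zrnić and Mahapatra, 1985). Our contribution is a near-sharp nonlinear theory for arbitrary measures moved by unknown, noncommuting flows.

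The proofs borrow several tools:

- signature expansions of flows (Davie, 2008; Friz and Victoir, 2010);
- polynomial sequences in nilpotent groups (Leibman, 1998);
- successive commutator corrections, in the spirit of the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006);
- the exponential density of random subset sums (Lueker, 1998).

The objective in Section 4.2 tests the continuity equation weakly, as in Action Matching (Neklyudov et al., 2023) and DICE (Blickhan et al., 2025).

## 6. Conclusion

For smooth deterministic flows of arbitrary populations in $d\ge2$, the observation schedule decides whether smoothness improves worst-case interpolation. Regular grids allow only first-order accuracy. Suitable irregular schedules recover the full order $s$ with almost no amplification of noise.

**Practical recommendations.** Our results favor jittering the observation times by a constant fraction of their spacing, and recording those times accurately. They also favor controlling the derivatives of the learned velocity field. If the true and learned fields lie in $\mathcal U$, then (3) converts training error into held-out error, whatever the training method.

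**Limitations and future work.** The bounds are worst-case, and we have not optimized their dependence on $s$. The improvement matters when $\eta\ll1/K$, which can require many samples in high intrinsic dimension. The aliasing examples are rotational and have spatial structure that becomes finer as $K$ grows. We claim no such barrier for gradient fields or for a fixed smooth density. We recover marginals, not individual trajectories, and our use of backward transport excludes diffusions. Both objectives are infinite-dimensional, and we give no running-time bound or experiments. It remains open whether the factor $\log\log K$ is necessary, and whether a convex objective can achieve near-linear dependence on $\eta$.

## References

- Banerjee, A., Lee, H., Moosmüller, C. (2026). Neural Wasserstein splines. arXiv:2610.19878.
- Benamou, J.-D., Gallouët, T., Vialard, F.-X. (2019). Second order models for optimal transport and cubic splines on the Wasserstein space. *Found. Comput. Math.*
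- Blickhan, T., Berman, J., Stuart, A., Peherstorfer, B. (2025). DICE: Discrete inverse continuity equation for learning population dynamics. Preprint.
- Chen, Y., Conforti, G., Georgiou, T. (2018). Measure-valued spline curves. *SIAM J. Math. Anal.*
- Chewi, S., Clancy, J., Le Gouic, T., Rigollet, P., Stepaniants, G., Stromme, A. (2021). Fast and smooth interpolation on Wasserstein space. *AISTATS*.
- Davie, A. M. (2008). Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*.
- Dawson, C., Nielsen, M. (2006). The Solovay–Kitaev algorithm. *Quantum Inf. Comput.*
- Friz, P., Victoir, N. (2010). *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press.
- Glaunès, J., Trouvé, A., Younes, L. (2004). Diffeomorphic matching of distributions. *CVPR*.
- Kansal, R., Crair, D., Nguyen, N., Pope, S., Parry, B. (2026). Multimarginal flow matching with optimal transport potentials. *ICML*; arXiv:2606.05327.
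- Lasry, J.-M., Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*
- Lavenant, H., Zhang, S., Kim, Y.-H., Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*
- Leibman, A. (1998). Polynomial sequences in groups. *J. Algebra*.
- López, O., Yılmaz, Ö. (2022). Embracing off-the-grid samples. arXiv:2211.02719.
- Lueker, G. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*.
- Neklyudov, K., Brekelmans, R., Severo, D., Makhzani, A. (2023). Action Matching. *ICML*.
- Rohbeck, M., et al. (2025). Modeling complex system dynamics with flow matching across time and conditions. *ICLR*.
- Shapiro, H., Silverman, R. (1960). Alias-free sampling of random noise. *J. SIAM*.
- Stein, E., Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.*
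- Theodoropoulos, P., et al. (2025). Momentum multi-marginal Schrödinger bridge matching. *NeurIPS*.
- Weinreb, C., et al. (2018). Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*.
- Yao, R., Nitanda, A., Chen, X., Yang, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.
- Yi, S., Balakrishnan, S., Mena, G. (2026). Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014.
- Zrnić, D., Mahapatra, P. (1985). Two methods of ambiguity resolution in pulse Doppler weather radars. *IEEE Trans. Aerosp. Electron. Syst.*

## A. Proofs of theorems

Throughout, $r=s-1$.

### A.1. Proof of Theorem 3.1

If the same data are within $\eta$ of both $\rho,\sigma\in\mathcal F$, then $\mathcal R\ge\frac12\sup_tW_p(\rho_t,\sigma_t)$. Two stationary point masses at distance $2\eta$, with data at their midpoint, give $\mathcal R\ge\eta$.

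Let $J$ generate rotations of the first two coordinates. Let $\zeta$ be smooth, compactly supported and equal to $1$ on $[0,1]$. There is $c_0=c_0(s,B)\in(0,1]$ such that
$$u(t,x)=\theta'(t)\,\zeta(|x|^2)\,Jx$$
belongs to $\mathcal U$ whenever $|\theta^{(j)}|\le c_0$ for $1\le j\le s$. This field rotates the unit circle rigidly with angle $\theta(t)$. Fix a smooth bump $\beta$ supported in $(-1/4,1/4)$ with $\beta(0)=1$.

**Arbitrary schedules.** Some open subinterval of $[0,1]$ of length $1/(K+1)$ contains no snapshot. Let $\bar t$ be its midpoint. Compare a stationary particle on the circle with one whose angle is $\theta(t)=ch^s\beta((t-\bar t)/h)$. Their snapshots coincide, so $\mathcal R\ge ch^s$.

**Wheels.** Let $\vartheta=2\pi/n$, and let $\omega(\theta)$ be the uniform law on the $n$ points of the circle at angles $\theta+\vartheta\mathbb Z$. Then
$$W_p(\omega(\theta),\omega(0))\le\operatorname{dist}(\theta,\vartheta\mathbb Z),\qquad W_p(\omega(\vartheta/2),\omega(0))\ge2\sin(\vartheta/4)\ge\vartheta/\pi .$$
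For any $\bar\vartheta\in(0,1]$, we can choose $n$ so that $\vartheta\in[\bar\vartheta/2,\bar\vartheta]$. On a $\gamma$-grid we compare the stationary curve $\omega(0)$ with $\omega(\theta(t))$, using the data $\mu_k=\omega(0)$.

First suppose $\eta,\gamma>0$. Take $\bar\vartheta=\min\{c_0h,\eta/\gamma\}$ and $\theta(t)=\vartheta t/h$. The discrepancy at each snapshot is at most $\vartheta\gamma\le\eta$. At $t=h/2$ it is at least $\vartheta/\pi$. Hence $\mathcal R\ge c\min\{h,\eta/\gamma\}$.

Next, for any $\eta,\gamma\ge0$, take
$$\theta(t)=\vartheta\Big[\frac th-\sum_k\Big(\frac{t_k}h-k\Big)\beta\Big(\frac{t-t_k}h\Big)\Big].$$
The bumps have disjoint supports, so $\theta(t_k)=k\vartheta$ and all snapshots coincide exactly. Also $|\theta'|\le C\vartheta/h$, and $|\theta^{(j)}|\le C\vartheta\gamma h^{-s}$ for $2\le j\le s$. Thus $\bar\vartheta=c\min\{h,h^s/\gamma\}$ is admissible. Since $\theta$ takes the value $\vartheta/2$ between $t_0$ and $t_1$, we get $\mathcal R\ge c\min\{h,h^s/\gamma\}$.

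Combining these bounds proves the theorem. ∎

### A.2. Switching paths and their signatures

Fix $\rho,\sigma\in\mathcal F$ with fields $u,v$, and write $\operatorname{err}(t)=W_p(\rho_t,\sigma_t)$. Fix a snapshot time $t_*$ and put $a_k=(t_k-t_*)/h$. On $\mathbb R^{1+d}$, define
$$V_X=h(1,u),\qquad V_Y=h(1,v),\qquad\nu=\delta_{t_*}\otimes\rho_{t_*}.$$

**Paths.** A *path* $P$ is a finite sequence of segments $(\tau_i,L_i)$ with $\tau_i\in\mathbb R$ and $L_i\in\{X,Y\}$. Its length is $|P|=\sum|\tau_i|$. The map $F_P$ follows $V_{L_1}$ for time $\tau_1$, then $V_{L_2}$ for time $\tau_2$, and so on. We write $PQ$ for $P$ followed by $Q$, and $P^{-1}$ for the reversed path.

The *defect* of $P$ is $\Delta(P)=W_p((F_P)_\#\nu,\nu)$. We have $\operatorname{Lip}F_P\le e^{Bh|P|}$ and
$$\Delta(PQ)\le\operatorname{Lip}(F_Q)\Delta(P)+\Delta(Q),\qquad\Delta(P^{-1})\le\operatorname{Lip}(F_{P^{-1}})\Delta(P).\tag{4}$$

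Consider the *loop* $\Gamma(a)=(a,X)(-a,Y)$, where $t=t_*+ah\in[0,1]$. It sends $\nu$ to $\delta_{t_*}\otimes(\Phi^v_{t,t_*})_\#\rho_t$. Since $\sigma_{t_*}=(\Phi^v_{t,t_*})_\#\sigma_t$,
$$\Delta(\Gamma(a))\le e^B\operatorname{err}(t)+\operatorname{err}(t_*),\qquad\operatorname{err}(t)\le e^B\big(\Delta(\Gamma(a))+\operatorname{err}(t_*)\big).\tag{5}$$

**Signatures.** Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $X,Y$, with all words of length greater than $r$ set to zero. Give it the submultiplicative norm $|g|=\sum_w|g_w|$. The *signature* of $P$ is
$$S(P)=e^{\tau_1L_1}e^{\tau_2L_2}\cdots\in\mathcal A .$$
It satisfies $S(PQ)=S(P)S(Q)$ and $|S(P)|\le(1+|P|)^r$.

Define maps of $\mathbb R^{1+d}$ recursively by $f_\emptyset=\mathrm{id}$ and $f_{Lw}=Df_w\cdot V_L$. For $1\le|w|\le s$, the Leibniz rule bounds $f_w$ and its derivatives up to order $s-|w|$ by $Ch^{|w|}$. Put $E_g=\sum_wg_wf_w$ for $g\in\mathcal A$. Then
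$$\operatorname{Lip}E_g\le C|g|,\qquad\|E_g-E_{g'}\|_\infty\le Ch|g-g'|\quad\text{if }g_\emptyset=g'_\emptyset.\tag{6}$$

A *Lie element* is a linear combination of $X$, $Y$ and their iterated commutators. For a Lie element $x$ and any $g\in\mathcal A$,
$$\|DE_g\cdot E_x-E_{xg}\|_\infty\le Ch^s|x||g|.\tag{7}$$
It suffices to check this for $x$ homogeneous of degree $i$ and $g$ a word $w$. Suppose $i+|w|\le r$. Substituting the derivations $V_X,V_Y$ into $x$ gives a first-order operator, because commutators of derivations are derivations. Applying it to $\mathrm{id}$ shows that its vector field is $E_x$, so $Df_w\cdot E_x=E_{xw}$. If instead $i+|w|\ge s$, then $xw=0$ and $|Df_w\cdot E_x|\le Ch^{i+|w|}|x|$. This proves (7).

Define the *truncation error*
$$\kappa(P)=\sup_{|g|\le1}\|E_g\circ F_P-E_{S(P)g}\|_\infty.$$

**Lemma A.1.**

1. $\kappa(PQ)\le|S(Q)|\kappa(P)+\kappa(Q)$.
2. $\kappa(P)\le Ch^s(1+|P|)^s$.
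3. *If $P=Q(\varepsilon,L)Q^{-1}$ with $|\varepsilon|\le1$ and $h|Q|\le2$, then $\kappa(P)\le C|\varepsilon|h^s(1+|Q|)^{2s}$.*

*Proof.* Part 1 follows from $F_{PQ}=F_Q\circ F_P$.

For part 2, split $P=P_\tau P^\tau$ at length $\tau$, and let $g_\tau=S(P^\tau)g$. Along a segment with letter $L$,
$$\frac d{d\tau}\,E_{g_\tau}\circ F_{P_\tau}=\pm\big(DE_{g_\tau}\cdot V_L-E_{Lg_\tau}\big)\circ F_{P_\tau}.$$
By (7), this is at most $Ch^s(1+|P|)^r|g|$ in norm. Integrate over $[0,|P|]$.

For part 3, write $F^*V=(DF)^{-1}(V\circ F)$ and $[V,V']=DV'\cdot V-DV\cdot V'$. The map $F_P$ is the time-$\varepsilon$ flow of $\tilde V=F_Q^*V_L$. Also $S(P)=e^{\varepsilon x}$, where $x=S(Q)LS(Q)^{-1}$.

Consider the Lie elements $x_\tau=S(Q^\tau)LS(Q^\tau)^{-1}$. Expanding the exponentials gives $|x_\tau|\le C(1+|Q|)^r$. Along a segment of $Q$ with letter $L'$,
$$\frac d{d\tau}F_{Q_\tau}^*E_{x_\tau}=\pm F_{Q_\tau}^*\big([V_{L'},E_{x_\tau}]-E_{[L',x_\tau]}\big).$$
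Two applications of (7), together with $\|(DF_{Q_\tau})^{-1}\|\le e^{2B}$, bound this by $Ch^s|x_\tau|$. Integrating gives
$$\|\tilde V-E_x\|_\infty\le Ch^s(1+|Q|)^s.$$
Finally, let $z_\tau$ be a trajectory of $\tilde V$, and put $g_\tau=e^{(\varepsilon-\tau)x}g$ for $\tau$ between $0$ and $\varepsilon$. The exponential is the signature of a path of length at most $2|Q|+1$, so $|g_\tau|\le C(1+|Q|)^r|g|$. By (6) and (7),
$$\Big|\frac d{d\tau}E_{g_\tau}(z_\tau)\Big|\le\|DE_{g_\tau}\cdot\tilde V-E_{xg_\tau}\|_\infty\le Ch^s(1+|Q|)^{2s}|g|.$$
Integrate from $0$ to $\varepsilon$. ∎

### A.3. Reduction to integer approximation

Let $m(a)=(a,a^2,\dots,a^r)\in\mathbb R^r$. We use the following terms.

- A *frame* consists of rescaled snapshot times $\alpha_1,\dots,\alpha_r\in[-s,s]$ such that $0,\alpha_1,\dots,\alpha_r$ are pairwise at least $1/2$ apart. We fix one frame.
- An *atom* $P$ is a concatenation of at most $2^s$ loops $\Gamma(a_k)^{\pm1}$ at snapshot times. Its *moment* $m(P)$ is the corresponding signed sum of the vectors $m(a_k)$.
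- A *variant* of $P$ is a path $QP^{\pm1}Q^{-1}$, where $Q$ is a concatenation of at most $r-1$ loops $\Gamma(\alpha_j)$.
- The *size* of $P$ is the maximum of $|S(P')-1|$ over its variants $P'$. Its *cost* is the maximum of $\Delta(P')+\kappa(P')$.

A variant contains a bounded number of loops. Hence, by (4) and (5),
$$\Delta(P')\le C\eta\quad\text{if }\operatorname{err}\le\eta\text{ at }t_*,\text{ at the frame times and at the times used by }P.\tag{8}$$

**Proposition A.2.** *Let $R\ge1$, $\Lambda\ge0$ and $0\le\delta\le1$. Suppose that for every $z\in[-1,1]^r$ there is a finite list of signed atoms, with repetitions allowed, of total size at most $R$ and total cost at most $\Lambda$, such that $|z-\sum_i\pm m(P_i)|_\infty\le\delta$. Then for $t\in[0,1]$ with $|t-t_*|\le h$,*
$$\operatorname{err}(t)\le CR^C(\Lambda+h\delta)+C\big(h^s+\operatorname{err}(t_*)\big).$$

*Proof.* **The group.** Put $Z_j=\operatorname{ad}_X^{j-1}(X-Y)/j!$ for $1\le j\le r$. Let $\mathfrak n_1$ be the Lie algebra they generate, and set $\mathfrak n_{\ell+1}=[\mathfrak n_1,\mathfrak n_\ell]$. Then $\mathfrak n_{r+1}=0$. The Baker–Campbell–Hausdorff formula shows that $N_\ell=\exp\mathfrak n_\ell$ is a group and that
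$$\pi_\ell:N_\ell\to\mathfrak n_\ell/\mathfrak n_{\ell+1},\qquad\pi_\ell(y)=\log y+\mathfrak n_{\ell+1},$$
is a homomorphism with kernel $N_{\ell+1}$. It also gives, for $b\in N_1$ and $y\in N_\ell$,
$$byb^{-1}y^{-1}\in N_{\ell+1},\qquad\pi_{\ell+1}(byb^{-1}y^{-1})=[\pi_1(b),\pi_\ell(y)].\tag{9}$$

The curve $g(a)=S(\Gamma(a))=e^{aX}e^{-aY}$ starts at $1$ and solves
$$g'(a)=e^{aX}(X-Y)e^{-aX}g(a)=\Big(\sum_{j=1}^rja^{j-1}Z_j\Big)g(a).$$
Thus $g(a)\in N_1$ and $\pi_1(g(a))=\iota(m(a))$, where $\iota(z)=\sum_jz_jZ_j+\mathfrak n_2$. Consequently, $\pi_1(S(P))=\iota(m(P))$ for every atom.

For $J=(j_1,\dots,j_{\ell-1})\in\{1,\dots,r\}^{\ell-1}$, define
$$A_Jz=\big[\iota(m(\alpha_{j_1})),\big[\cdots[\iota(m(\alpha_{j_{\ell-1}})),\iota(z)]\cdots\big]\big]\in\mathfrak n_\ell/\mathfrak n_{\ell+1}.$$
For $\ell=1$ this means $A_\emptyset=\iota$. The $\ell$-fold brackets of the $Z_j$ span $\mathfrak n_\ell/\mathfrak n_{\ell+1}$. By the Vandermonde formula, the matrix with columns $m(\alpha_j)$ has inverse bounded by $C$. Hence every element $\bar x$ of this quotient can be written as $\sum_JA_Jz_J$ with $|z_J|_\infty\le C|\bar x|$, in the quotient norm.

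By (9), $\pm A_Jm(P)$ is the image under $\pi_\ell$ of an iterated group commutator of $S(P)^{\pm1}$ with the elements $g(\alpha_j)$. Expanded, this commutator is a product of $2^{\ell-1}$ signatures of variants of $P$.

**Correcting one layer at a time.** Let $a=(t-t_*)/h$ and $x_1=g(a)$. Suppose $x_\ell\in N_\ell$ has been constructed with $|x_\ell|\le CR^C$. The exponential, logarithm and inverse are polynomial maps here, so they preserve bounds of this form.

Write $\pi_\ell(x_\ell)=\sum_JA_Jz_J$. Choose a positive integer $n\le CR^C$ with $|z_J|_\infty\le n$ for all $J$. For each $J$, take the list for $z_J/n$, repeat it $n$ times, and replace each signed atom by the commutator just described. The product $y_\ell\in N_\ell$ of all these commutators satisfies
$$|\pi_\ell(x_\ell)-\pi_\ell(y_\ell)|\le CR^C\delta.$$
It is a product of signatures of variants, of total size at most $CR^C$ and total cost at most $CR^C\Lambda$.

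For elements $g_i\in\mathcal A$ with constant term $1$, nilpotence gives
$$\Big|\prod_ig_i\Big|\le\Big(1+\sum_i|g_i-1|\Big)^r.\tag{10}$$
Thus $|y_\ell|\le CR^C$. Choose $e_\ell\in N_\ell$ with $\pi_\ell(e_\ell)=\pi_\ell(x_\ell)-\pi_\ell(y_\ell)$ and $|e_\ell-1|\le CR^C\delta$. Then $x_{\ell+1}=e_\ell^{-1}y_\ell^{-1}x_\ell$ lies in $N_{\ell+1}$ and has norm at most $CR^C$, with a larger $C$.

After $r$ steps, $g(a)=y_1e_1\cdots y_re_r$. Dropping the $e_\ell$, we obtain variants $P'_1,\dots,P'_M$ with
$$\Big|g(a)-\prod_iS(P_i')\Big|\le CR^C\delta,\qquad\sum_i|S(P_i')-1|\le CR^C,\qquad\sum_i\big(\Delta(P_i')+\kappa(P_i')\big)\le CR^C\Lambda.\tag{11}$$

**Returning to measures.** Put $\mathcal D(g)=W_p((E_g)_\#\nu,\nu)$ and $G_i=S(P_i')\cdots S(P_M')$, with $G_{M+1}=1$. By (10), $|G_i|\le CR^C$.

The map $E_{G_i}$ is uniformly within $\kappa(P_i')|G_{i+1}|$ of $E_{G_{i+1}}\circ F_{P_i'}$. The triangle inequality and (6) therefore give
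$$\mathcal D(G_i)\le\mathcal D(G_{i+1})+C|G_{i+1}|\big(\Delta(P_i')+\kappa(P_i')\big).$$
Since $\mathcal D(1)=0$, summing yields $\mathcal D(G_1)\le CR^C\Lambda$. Finally,
$$\Delta(\Gamma(a))\le\kappa(\Gamma(a))+\mathcal D(g(a))\le Ch^s+Ch|g(a)-G_1|+\mathcal D(G_1).$$
Now apply (11) and (5). ∎

### A.4. Proof of Theorem 3.2

Every $t\in[0,1]$ is within $h$ of some snapshot $t_*=t_{k_0}$, and $\operatorname{err}(t)\le\operatorname{err}(t_*)+2Bh$. This proves (3) if $K$ is bounded or $\gamma<K^{-s}$. We therefore assume that $K$ is large and $\gamma\ge K^{-s}$.

Fix $k_0$, and use $r$ adjacent snapshots on one side of $t_*$ as the frame. Let $M=\lceil C_1\log K\rceil$, where $C_1=C_1(s)$ is chosen below. Choose $M$ disjoint blocks $\{k_i,\dots,k_i+s\}$ of indices that avoid $k_0$ and lie within $(s+1)M$ of it. Let $\eta$ be the maximum in (3), with its window wide enough to include all these snapshots.

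Condition on $\xi_{k_0}$. For $k\ne k_0$ we then have $a_k=\bar a_k+\gamma\xi_k$, where $\bar a_k=k-k_0-\gamma\xi_{k_0}$ is a deterministic arithmetic progression.

**Atoms of size proportional to $\gamma$.** For a sequence of paths, define $(\partial G)_k=G_k^{-1}G_{k+1}$. Starting from $G_k=\Gamma(a_k)$, let $P_i=(\partial^sG)_{k_i}$. This is an atom, with moment
$$z_i=\sum_{j=0}^s(-1)^{s-j}\binom sj\,m(a_{k_i+j}).$$
The vectors $z_i$ are independent.

We claim that $z_i=0$ and $S(P_i)=1$ when every $a_k$ is replaced by $\bar a_k$. The first identity holds because $m$ has degree less than $s$.

For the second, let $\mathcal A_\ell$ be the space of $\mathcal A$-valued polynomials in $a$ in which the coefficient of each word $w$ has degree at most $|w|-\ell$. A negative degree means that the coefficient vanishes. Then $\mathcal A_0\mathcal A_\ell\subset\mathcal A_\ell$ and $\mathcal A_s=0$. If $f\in1+\mathcal A_\ell$ has $f_\emptyset\equiv1$, then $f^{-1}\in\mathcal A_0$ and
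$$f(a)^{-1}f(a+1)=1+f(a)^{-1}\big(f(a+1)-f(a)\big)\in1+\mathcal A_{\ell+1}.$$
Applying this $s$ times to $g\in1+\mathcal A_0$ proves the claim.

Both $z_i$ and $S(P_i)^{\pm1}$ are fixed polynomials of degree at most $r$ in $a_{k_i},\dots,a_{k_i+s}$. These arguments are $O(M)$ and lie within $\gamma$ of the $\bar a_k$. Together with (8) and part 2 of Lemma A.1, this gives
$$|z_i|_\infty+\operatorname{size}(P_i)\le C\gamma M^r,\qquad\operatorname{cost}(P_i)\le C(\eta+M^sh^s).\tag{12}$$

**High frequencies.** Define
$$\varphi(\omega)=\prod_{i=1}^M\frac{1+\cos\langle\omega,z_i\rangle}2,\qquad\Omega=\frac{C_2M^r}\gamma.$$
We show that, for a sufficiently large $C_2=C_2(s)\ge1$,
$$\mathbb E\,\varphi(\omega)\le(3/4)^{M-r}\qquad\text{whenever }|\omega|_1>\Omega.\tag{13}$$

Let $\psi(a)=\langle\omega,m(a)\rangle$. Lagrange interpolation of $\psi'$ at any $r$ of the points $\bar a_{k_i}$ gives $|\omega|_1\le CM^r\max|\psi'(\bar a_{k_i})|$, with the maximum over those $r$ points. So all but at most $r-1$ blocks satisfy $\gamma|\psi'(\bar a_{k_i})|\ge C_2/C$.

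We use the van der Corput estimate (Stein and Wainger, 2001, Proposition 2.1): for real $c_0,\dots,c_r$,
$$\Big|\int_0^1\exp\Big(\mathrm i\sum_{j=0}^rc_j\xi^j\Big)d\xi\Big|\le C_r\Big(\sum_{j=1}^r|c_j|\Big)^{-1/r}.$$
Given the other variables of block $i$, the phase $\langle\omega,z_i\rangle$ equals $\pm\psi(\bar a_{k_i}+\gamma\xi_{k_i})$ plus a constant. Its linear coefficient in $\xi_{k_i}$ is $\pm\gamma\psi'(\bar a_{k_i})$. For large $C_2$, we get $\mathbb E\cos\langle\omega,z_i\rangle\le1/2$ for all but $r-1$ blocks. Independence gives (13).

**Density of signed sums.** Let $\delta_0=K^{-3s}$ and $\chi(z)=\prod_{j=1}^r(1-|z^{(j)}|/\delta_0)_+$, where $z^{(j)}$ is the $j$-th coordinate. Then $\chi$ is the characteristic function of the probability density
$$\varrho(\omega)=\prod_{j=1}^r\frac{1-\cos(\delta_0\omega_j)}{\pi\delta_0\omega_j^2}.$$
Let $\varsigma_i$ be auxiliary independent variables equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For every $z$ with $|z|_\infty\le1/\Omega$,
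$$\mathbb E_\varsigma\,\chi\Big(\sum_i\varsigma_iz_i-z\Big)=\int\cos\langle\omega,z\rangle\,\varphi\varrho\,d\omega\ \ge\ \frac12\int_{|\omega|_1\le1/K}\varphi\varrho-\int_{|\omega|_1>\Omega}\varphi\varrho.\tag{14}$$
Here we used $\varphi\ge0$, and $\cos\langle\omega,z\rangle\ge1/2$ for $|\omega|_1\le\Omega$.

For large $K$ and $|\omega|_1\le1/K$, (12) gives $\varphi\ge1/2$, and also $\varrho\ge c\delta_0^r$. So the first term on the right of (14) is at least $c(\delta_0/K)^r$. By (13) and Markov's inequality, the right side is positive except with probability at most
$$C(K/\delta_0)^r(3/4)^{M-r}.$$
This is at most $K^{-11}$ for a suitable $C_1$. The right side of (14) does not depend on $z$. Outside the exceptional event, *every* $z$ with $|z|_\infty\le1/\Omega$ is therefore within $\delta_0$ of a sum $\sum_i\varsigma_iz_i$ with $\varsigma_i\in\{-1,0,1\}$.

**Conclusion.** Given $z\in[-1,1]^r$, let $n=\lceil\Omega\rceil$. Approximate $z/n$ as above and repeat the resulting list $n$ times. By (12) and $\gamma\ge K^{-s}$, the hypothesis of Proposition A.2 holds with
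$$R\le CM^{2r+1},\qquad\Lambda\le CM^{2s}(\eta+h^s)/\gamma,\qquad\delta=n\delta_0\le h^s.$$
This proves (3) for $|t-t_{k_0}|\le h$. The exceptional event depends only on $s$, $K$, $\gamma$ and the $\xi_k$. A union bound over $k_0$ completes the proof. ∎

### A.5. Proof of Theorem 3.3

As before, we may assume that $K$ is large. Let $\eta=\max_{t\in T_K^\star}\operatorname{err}(t)$. Take any grid point $t_*=k_0h$, and use $r$ adjacent grid points as the frame. Set $\varepsilon_0=q_0=1$.

**Scales.** Summing a geometric series gives $b_1+\dots+b_{i-1}\ge6s(b_i-3)$. Hence $2^{b_i}\le8\varepsilon_{i-1}^{-1/(6s)}$. Since $\varepsilon_i\le4^{-i}$,
$$\sum_{i\ge1}\varepsilon_{i-1}q_i^{3s}\le C\sum_{i\ge1}i^{6s}\varepsilon_{i-1}^{1/2}\le C.\tag{15}$$
Moreover $I\le C\log\log K$. Since $\varepsilon_{I-1}>K^{-2s}$, we also have $q_I\le8I^2K^{1/3}<K/(r+1)$.

For each level $i\le I$, we can therefore choose $r$ consecutive multiples of $q_i$ in $(0,K)$ within $rq_i$ of $k_0$. Denote their offsets from $k_0$ by $o_1,\dots,o_r$.

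**Atoms.** For $o\in\{o_1,\dots,o_r\}$ and $1\le j<2^{b_i}$, put $\varepsilon=j\varepsilon_i<\varepsilon_{i-1}$ and
$$P_{o,j}=\Gamma(o+\varepsilon)\Gamma(o)^{-1}.$$
This atom has the same map and signature as $(o,X)(\varepsilon,X)(-\varepsilon,Y)(-o,X)$. Each of its variants thus has the same map and signature as
$$Q(\varepsilon,X)Q^{-1}\;Q(-\varepsilon,Y)Q^{-1}$$
or the reverse of this path, where $|Q|\le Cq_i$ and $h|Q|\le2$. Parts 1 and 3 of Lemma A.1, the bound on $|S(Q)^{\pm1}|$, and (8) give
$$\operatorname{size}(P_{o,j})\le C\varepsilon_{i-1}q_i^{3s},\qquad\operatorname{cost}(P_{o,j})\le C\eta+C\varepsilon_{i-1}q_i^{3s}h^s.\tag{16}$$

**Digit expansion.** On $\mathbb R^r$, use the norms $\|z\|_i=\varepsilon_i^{-1}\max_{l}q_i^{1-l}|z_l|$. In the corresponding rescaled coordinates, $\varepsilon_im'(o)$ has entries $l(o/q_i)^{l-1}$ for $1\le l\le r$. The numbers $o_1/q_i,\dots,o_r/q_i$ are bounded and spaced by $1$. So the vectors $\varepsilon_im'(o_1),\dots,\varepsilon_im'(o_r)$ form a basis whose matrix and inverse are bounded by $C$ in these coordinates. Taylor's theorem gives
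$$\|m(P_{o,j})-j\varepsilon_im'(o)\|_i\le Cj^2\varepsilon_i/q_i\le C\varepsilon_{i-1}.\tag{17}$$

Given $z\in[-1,1]^r$, we construct residuals $z^{[i]}$, starting from $z^{[0]}=z$. Write $H_i=\|z^{[i]}\|_i$, so that $H_0\le1$. Since $q_i\ge q_{i-1}$, we have $\|z^{[i-1]}\|_i\le2^{b_i}H_{i-1}$.

Expand $z^{[i-1]}$ in the level-$i$ basis and round its coefficients to integers. Up to sign, each rounded coefficient is a sum of at most $C(1+H_{i-1})$ integers $j\in[1,2^{b_i})$. Subtract the corresponding signed moments $m(P_{o,j})$ to obtain $z^{[i]}$. The rounding error and (17) yield
$$H_i\le C+C\varepsilon_{i-1}(1+H_{i-1}).$$
Because $\varepsilon_{i-1}\le4^{1-i}$, this recursion implies $\sup_iH_i\le C$. Thus only $C$ atoms are used at each level. The final residual satisfies $|z^{[I]}|_\infty\le C\varepsilon_Iq_I^{r-1}\le h^s$.

By (15) and (16), Proposition A.2 applies with
$$R\le C,\qquad\Lambda\le C(I\eta+h^s),\qquad\delta=h^s.$$
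Every $t\in[0,1]$ is within $h$ of a grid point, so the stability bound follows. Returning any curve in $\mathcal F$ that is compatible with the data gives the bound on $\mathcal R$. ∎

### A.6. Proof of Theorem 4.2

Let $u$ be the true field, and define
$$\operatorname{Res}_t(f)=\int\nabla f\cdot(u-v)(t,\cdot)\,d\rho_t.$$

**Residuals at the grid.** For $f\in\mathcal T$, the derivative of $t\mapsto\int f\,d\rho_t$ is $\int\nabla f\cdot u\,d\rho_t$, which is $C/\lambda$-Lipschitz in $t$. Also $\nabla f\cdot v$ is $C/\lambda$-Lipschitz in space. So, for any $v\in\mathcal U$, the expression inside the absolute value in $\mathcal L(v)$ differs from $\operatorname{Res}_{kh}(f)$ by at most
$$C(\varepsilon/\lambda+\eta/\varepsilon+\eta/\lambda)\le C\lambda/h.$$
The last inequality uses $\varepsilon\le\lambda\le h$ and $\eta h^2\le\lambda^3$. Taking $v=u$ shows that $\mathcal L(u)\le C\lambda/h$. For the near-minimizer $v$, it follows that
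$$|\operatorname{Res}_{kh}(f)|\le C\lambda/h\qquad\text{for all }k\text{ and all }f\in\mathcal T.\tag{18}$$

**Residuals between grid points.** Since $s\ge3$, the flow maps of $u$ and $v$ between times in $[0,1]$ have bounded first and second spatial derivatives. Composition with any of them therefore maps $\mathcal T$ into $C\mathcal T$.

Fix $\tau\in[0,1]$ and $f\in\mathcal T$. Let
$$H(t)=\operatorname{Res}_t(f\circ\Phi^u_{t,\tau})=\int\nabla f(x)\cdot\big(D\Phi^u_{\tau,t}(x)\big)^{-1}(u-v)\big(t,\Phi^u_{\tau,t}(x)\big)\,d\rho_\tau(x).$$
Each differentiation in $t$ replaces the field $y$ in the integrand, initially $u-v$, by $\partial_ty+D_xy\cdot u-D_xu\cdot y$. No derivative falls on $f$ or on $\rho_\tau$. Thus $|H^{(r)}|\le C$ on $[0,1]$.

Interpolate $H$ at the $r$ grid points nearest to $\tau$. By (18),
$$|\operatorname{Res}_\tau(f)|=|H(\tau)|\le C\lambda/h+Ch^r\le C\lambda/h.$$

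**Conclusion.** For $t\in[kh,(k+1)h]$ and $f\in\mathcal T$, differentiating $\tau\mapsto\int f\circ\Phi^v_{\tau,t}\,d\rho_\tau$ gives
$$\left|\int f\,d\big(\rho_t-(\Phi^v_{kh,t})_\#\rho_{kh}\big)\right|=\left|\int_{kh}^t\operatorname{Res}_\tau(f\circ\Phi^v_{\tau,t})\,d\tau\right|\le C\lambda.$$
By the inf-sup regularization of Lasry and Lions (1986), every bounded $1$-Lipschitz function on $\mathbb R^d$ is uniformly within an absolute constant times $\lambda$ of a member of $\mathcal T$. Kantorovich–Rubinstein duality then gives
$$W_1\big(\rho_t,(\Phi^v_{kh,t})_\#\rho_{kh}\big)\le C\lambda.$$
Replacing $\rho_{kh}$ by $\mu_k$ adds at most $e^B\eta$, and $\eta\le\lambda$ because $\eta\le h$. ∎
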